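# Sharp Flipping Probabilities for Database-friendly Random Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the cheap random projections used in practice flip predicted labels more often than Gaussian ones. For both database-friendly matrices of Achlioptas, we determine the worst-case probability of flipping the sign of a dot product, up to a factor depending only on the angle $\theta$ between the vectors. For $\pm1$ entries its exponent is the capacity of a binary symmetric channel with crossover probability $\sin^2(\theta/2)$. For the sparse matrix the exponent is strictly smaller. We also show, with no moment assumptions, that at every acute angle the centred Gaussians are the only entry distributions with the best possible exponent.

## 1. Introduction

Random projections are often analysed with Gaussian entries and implemented with something cheaper. The usual justification is due to Achlioptas (2003), who showed that random signs, and even matrices in which two thirds of the entries vanish, satisfy the standard Gaussian form of the Johnson–Lindenstrauss lemma. A linear classifier, however, depends on the signs of dot products, and much less is known about how the entry distribution affects these.

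For a Gaussian matrix with $k$ rows, Durrant & Kabán (2013) found the exact probability that the dot product of two vectors at an acute angle $\theta$ changes sign. They built generalization bounds on this *flipping probability*. Their derivation needs rotational invariance, and they left other matrices as an open direction.

Later work gave the upper bound $\exp(-k\cos^2\theta/8)$ for subgaussian projections (Kabán, 2015; Kabán & Durrant, 2017, Lemma 1.3). The sharp Hanson–Wright inequality of Skórski (2026) yields, for both of Achlioptas' matrices, a Bernstein bound with exponent $\cos^2\theta/(2+2\cos\theta+4\cos^2\theta)$. This has the correct leading term as $\theta\to\pi/2$. These bounds treat a whole family of matrices alike, so they cannot say whether one member is really worse than another.

Results specific to sign matrices mostly concern lengths (e.g. Skórski & Temperoni, 2023). Closest to our problem is the work of Fey et al. (2008). They express the joint large deviations of the extreme eigenvalues of a sample covariance matrix as an optimization over orthonormal pairs, and evaluate this joint rate for Gaussian entries.

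Here we solve the corresponding optimization for label flipping, over all pairs of vectors in all dimensions, for both of Achlioptas' matrices. The resulting bounds hold for every $k$, and their exponents are optimal at every acute angle. They show that the Gaussian, sign and sparse projections are strictly ordered. We then prove that no non-Gaussian matrix with i.i.d. entries matches the Gaussian exponent, even at a single angle.

## 2. Preliminaries

### 2.1. The Flipping Problem

Let $R$ be a $k\times d$ matrix with entries drawn i.i.d. from a distribution $\mu$. The two database-friendly choices are:

- the *sign* distribution $\pm$, which is uniform on $\{-1,1\}$;
- the *sparse* distribution $\mathrm{sp}$, which gives $-\sqrt3,0,\sqrt3$ the probabilities $\frac16,\frac23,\frac16$.

Let a classifier $h$ and a point $x$ be unit vectors at angle $\theta\in(0,\pi/2)$. The label of $x$ *flips* if $(Rh)^TRx\le0$. For centred Gaussian entries, Durrant & Kabán (2013, Theorem 3.2) show that this has probability

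$$f_k(\theta)=\frac{\int_0^\theta\sin^{k-1}u\,du}{\int_0^\pi\sin^{k-1}u\,du},$$

which is asymptotic to $\sin^k\theta/(\sqrt{2\pi k}\cos\theta)$ as $k\to\infty$. For other entries the probability depends on the position of the pair as well as its angle. Since $R$ is chosen without seeing the data, we study the worst case

$$F_k^\mu(\theta)=\sup_{d\ge2}\ \sup_{\angle(h,x)=\theta}\Pr\{(Rh)^TRx\le0\}.$$

Requiring $d>k$ changes nothing, because we may pad with zeros. Our lower bounds hold for the strict inequality too, so the convention on ties is immaterial.

### 2.2. Notation

Logarithms are natural, $D(\cdot\|\cdot)$ is relative entropy, and $\mathrm{kl}(p\|q)$ is the relative entropy between Bernoulli distributions. Throughout,

$$\rho=\cos\theta,\qquad \kappa=\frac{1+\rho}{1-\rho}.$$

The pairs at angle $\theta$ are exactly those of the form $h,x=\cos(\theta/2)\,a\pm\sin(\theta/2)\,b$ with $a,b$ orthonormal. If $r$ denotes a row of $R$, then $(Rh)^TRx$ is a sum $S_k$ of $k$ independent copies of

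$$W=(r^Th)(r^Tx)=\tfrac{1+\rho}2(r^Ta)^2-\tfrac{1-\rho}2(r^Tb)^2. \tag{2.1}$$

We write $Z(\lambda)=\mathrm E\,e^{-\lambda W}$, so that $\Pr\{S_k\le0\}\le Z(\lambda)^k$ for all $\lambda\ge0$.

The *two-feature pair* is given by $a=(1,-1)/\sqrt2$ and $b=(1,1)/\sqrt2$. For this pair,

$$W=\tfrac\rho2(r_1^2+r_2^2)-r_1r_2. \tag{2.2}$$

Finally, we use the functions

$$\phi(s)=\tfrac{1+s}2\log(1+s)+\tfrac{1-s}2\log(1-s)=\sum_{n\ge1}\frac{s^{2n}}{2n(2n-1)},\qquad K(\tau)=\tfrac23+\tfrac13e^{-3\tau/2}.$$

## 3. Results

The Gaussian flipping probability has exponent $I_{\mathrm G}(\theta)=-\log\sin\theta$. Our main result gives its database-friendly counterparts.

**Theorem 3.1 (Flipping Probability).** *For $\theta\in(0,\pi/2)$ define*

$$I_\pm(\theta)=\phi(\cos\theta),\qquad I_{\mathrm{sp}}(\theta)=\max_{0\le\beta<1}\Big\{\tfrac12\log(1-\beta)-\log K(\kappa\beta)\Big\}. \tag{3.1}$$

*Let $\mu$ be the sign or the sparse distribution. Then:*

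1. *For every $k\ge1$, $F_k^\mu(\theta)\le e^{-kI_\mu(\theta)}$.*
2. *There are constants $c_\theta,C_\theta>0$, depending only on $\theta$, such that for every $k\ge1$,*
$$\frac{c_\theta}{\sqrt k}\,e^{-kI_\mu(\theta)}\le F_k^\mu(\theta)\le\frac{C_\theta}{\sqrt k}\,e^{-kI_\mu(\theta)}.$$
3. *$I_{\mathrm{sp}}(\theta)<I_\pm(\theta)<I_{\mathrm G}(\theta)$.*

Some rounded values follow, with the exponent of Kabán (2015) for comparison.

| $\theta$ | $10^\circ$ | $30^\circ$ | $45^\circ$ | $60^\circ$ | $80^\circ$ |
|---|---|---|---|---|---|
| $I_{\mathrm G}$ | 1.751 | 0.693 | 0.347 | 0.144 | 0.0153 |
| $I_\pm$ | 0.649 | 0.447 | 0.277 | 0.131 | 0.0152 |
| $I_{\mathrm{sp}}$ | 0.389 | 0.304 | 0.211 | 0.111 | 0.0145 |
| $\cos^2\theta/8$ | 0.121 | 0.094 | 0.063 | 0.031 | 0.0038 |

Cheap entries therefore cost little for points near the decision boundary, and much more for confidently classified points. At $30^\circ$, matching a small Gaussian flipping probability takes about 1.5 times as many rows with signs, and about 2.3 times as many with sparse entries.

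Since $\phi(\rho)>\rho^2/2$, the familiar Gaussian bound $\exp(-k\cos^2\theta/2)$ holds for sign matrices. It fails for sparse matrices at small angles, because $I_{\mathrm{sp}}\le\log\frac32<\frac12$.

One might hope that some better-designed entry distribution would match or beat the Gaussian. The next theorem rules this out. Write $\gamma_v$ for the $\mathcal N(0,v)$ density.

**Theorem 3.2 (Optimality of Gaussian Entries).** *Let $\mu$ be any distribution on $\mathbb R$ that is not of the form $\mathcal N(0,\sigma^2)$ with $\sigma\ge0$, and let $\theta\in(0,\pi/2)$. Let $p_s$ be the density of $sr_1+\sqrt{1-\rho}\,g$, where $r_1\sim\mu$ and $g\sim\mathcal N(0,1)$ are independent. For the two-feature pair,*

$$\lim_{k\to\infty}-\frac1k\log\Pr\{(Rh)^TRx<0\}=I_{\mathrm G}(\theta)-\min_{s\ge0}\,\log\int\frac{p_s^2}{\gamma_1}\ <\ I_{\mathrm G}(\theta).$$

The loss in the exponent is thus a Rényi divergence between the smoothed entry distribution and the Gaussian.

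Theorem 3.1 rests on two dimension-free inequalities, which are not specific to classification.

**Theorem 3.3 (Determinant Inequalities).**

1. *Let $Q$ be a distribution on $\{-1,1\}^d$, let $U$ be the uniform distribution, and put $\Sigma=\mathrm E_Q\,rr^T$. Then*
$$D(Q\|U)\ge\phi\big(\sqrt{1-\det\Sigma}\big). \tag{3.2}$$
2. *Let $r\in\mathbb R^d$ have i.i.d. sparse entries, and let $M\succeq\frac34\mathrm{Id}$ be symmetric. Let $P(M)$ be the product of the eigenvalues of $M$ that exceed 1, an empty product being 1. With $G(y)=\sqrt y\,K(y-1)$,*
$$\mathrm E\exp\big(-\tfrac12r^T(M-\mathrm{Id})r\big)\le\frac{G(P(M))}{\sqrt{\det M}}. \tag{3.3}$$

Equality holds in (3.2) for $Q(r)=2^{-d}(1+sr_1r_2)$ with $|s|\le1$, and in (3.3) when $d=1$ and $M\ge1$.

## 4. Proofs

### 4.1. Proof of the Determinant Inequalities - Theorem 3.3

#### 4.1.1. Proof of part 1.

We combine the chain rule with mean-square prediction. Ordentlich & Shayevitz (2015) use this combination for the entropy of binary vectors, and Wainwright & Jordan (2006) give a different log-determinant bound on that entropy.

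Let $m_j=\mathrm E_Q[r_j\mid r_1,\dots,r_{j-1}]$ and $s_j=(\mathrm E_Qm_j^2)^{1/2}$. The power series shows that $\phi(s)$ is convex as a function of $s^2$. The chain rule and Jensen's inequality therefore give

$$D(Q\|U)=\sum_j\mathrm E_Q\,\phi(m_j)\ge\sum_j\phi(s_j).$$

If some $s_j=1$, the right side is at least $\phi(1)$ and we are done. So assume that all $s_j<1$.

The Gram determinant $\det\Sigma$ is the product over $j$ of the squared $L^2(Q)$ distance from $r_j$ to the span of $r_1,\dots,r_{j-1}$. Conditional expectation is the best predictor, so this squared distance is at least $\mathrm E_Q(r_j-m_j)^2=1-s_j^2$. Hence $\det\Sigma\ge\prod_j(1-s_j^2)$.

Now define

$$\Psi(y)=\phi\big(\sqrt{1-e^{-2y}}\big),\qquad y\ge0. \tag{4.1}$$

Substituting $y=\log\cosh\tau$ and using $\phi'(\tanh\tau)=\tau$, we find $\Psi'(y)=2\tau/\sinh2\tau$. This is positive and decreasing, and $\Psi(0)=0$. So $\Psi$ is increasing and subadditive, and

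$$\sum_j\phi(s_j)=\sum_j\Psi\big(-\tfrac12\log(1-s_j^2)\big)\ge\Psi\big(-\tfrac12\log\det\Sigma\big).$$

This is (3.2). □

#### 4.1.2. Proof of part 2.

We integrate out the coordinates one at a time, bounding each integral by a Gaussian expression with a slightly inflated variance. Skórski (2026) also compares tilted coordinates, one at a time, with Gaussians of adjusted variance. To obtain the exact function $G$ we need two scalar lemmas. The first bounds the inflation, and the second shows that $G$ absorbs it.

For $m\ge1$ put

$$t=\tfrac32(m-1),\qquad \nu=3m=3+2t,\qquad T=1+2e^t,\qquad \Delta=T-\nu=2(e^t-1-t),$$

and define

$$\epsilon=\begin{cases}\dfrac{7\Delta}{9T}&\text{if }t\le2,\\[2mm]\dfrac49&\text{if }t>2,\end{cases}\qquad\qquad \zeta=\frac{3\epsilon}{4m-3}=\frac{9\epsilon}{3+8t}.$$

Note that $0\le\epsilon<1$.

**Lemma 4.1.** *If $r_1$ has the sparse distribution, then for all $m\ge1$ and $\xi\in\mathbb R$,*

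$$\mathrm E\exp\big(\xi r_1-\tfrac{m-1}2r_1^2\big)\le K(m-1)\exp\Big(\frac{(1+\zeta)\xi^2}{2m}\Big).$$

*Proof.* The left side equals $K(m-1)\big[1+(\cosh(\sqrt3\xi)-1)/T\big]$. Put $v=\xi^2/(2m)$ and $u_n=\nu^n/(2n-1)!!$. Then $\cosh(\sqrt3\xi)-1=\sum_{n\ge1}u_nv^n/n!$, so we must show that

$$\sum_{n\ge1}\big(T(1+\zeta)^n-u_n\big)\frac{v^n}{n!}\ge0. \tag{4.2}$$

*Case $t>2$.* We use the bound $(2n-1)!!\ge\frac e2(2n/e)^n$. It is immediate for $n=1,2$. For $n\ge3$, Stirling's bounds give it with the larger constant $\sqrt2\,e^{-1/(12n)}$. Also $y^n\le(2n/e)^ne^{y/2}$ for all $y\ge0$. Since $\zeta=4/(3+8t)\ge1/(\nu-1)$, we obtain

$$\frac{u_n}{(1+\zeta)^n}\le\frac{(\nu-1)^n}{(2n-1)!!}\le\frac2e\,e^{(\nu-1)/2}=2e^t<T.$$

So every term of (4.2) is nonnegative.

*Case $t\le2$.* Let $\omega=T\zeta=7\Delta/(3+8t)$. The $n$-th coefficient in (4.2) is at least $c_n:=T+n\omega-u_n$. We have $\Delta\ge t^2\big(1+\frac t3+\frac{t^2}{12}+\frac{t^3}{60}\big)$, and

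$$7\Big(1+\frac t3+\frac{t^2}{12}+\frac{t^3}{60}\Big)-\frac34(3+8t)=\frac{33+4t+7(t-2)^2(t+9)}{60}>0.$$

Hence $\omega\ge\frac34t^2$. It follows that

$$\begin{aligned}
c_1&=\Delta+\omega\ \ge\ \tfrac74t^2,\\
c_2&=\Delta+2\omega-2t-\tfrac43t^2\ \ge\ \tfrac76t^2-2t,\\
c_3&=\Delta+3\omega+\tfrac65-\tfrac85t-\tfrac{12}5t^2-\tfrac8{15}t^3\\
&\ge\tfrac65-\tfrac85t+t^2\big(\tfrac{17}{20}-\tfrac t5+\tfrac{t^2}{12}\big)\ \ge\ \tfrac65-\tfrac85t+\tfrac23t^2\ >\ 0.
\end{aligned}$$

Since $\nu\le7$, we have $u_n\le u_3$ and so $c_n\ge c_3>0$ for all $n\ge3$. It remains to show that $c_1+c_2v/2+c_3v^2/6\ge0$. Replace $c_1,c_2,c_3$ by the three quadratic lower bounds above. The resulting quadratic in $v$ has a positive leading coefficient, and its discriminant is

$$-\tfrac{t^2}4\big(\tfrac85-\tfrac{14}5t+\tfrac74t^2\big)\le0.$$

This proves (4.2). □

**Lemma 4.2.** *The function $G$ is nondecreasing on $[1,\infty)$. For all $m,Y\ge1$, with $\epsilon$ defined from $m$ as above,*

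$$G(m)\,G(Y)\le G(mY)\sqrt{1-\epsilon(1-1/Y)}.$$

*Proof.* Monotonicity follows from $2mG'(m)/G(m)=\Delta/T\ge0$.

Put $q=e^{-3(Y-1)/4}$, $z=1-1/Y$ and $X=G(m)G(Y)/G(mY)$. Direct substitution gives

$$X=\frac{(2e^t+1)(2+q^2)}{3(2e^t+q^{2m})},\qquad 1-X=\frac{2(e^t-1)(1-q^2)-3q^2(1-q^{2(m-1)})}{3(2e^t+q^{2m})}.$$

Now $1-q^{2(m-1)}\le2(m-1)\log(1/q)\le(m-1)(1/q-q)$. So the numerator of $1-X$ is at least $(1-q^2)\big(\Delta+2t(1-q)\big)\ge0$, and its denominator is at most $3T$. Setting

$$\eta=\min\Big\{\frac\Delta{2T},\ \frac{\Delta+2t}{3T}\Big\}\le\frac13,$$

we obtain

$$1-X\ge(1-q^2)\,\frac{q\Delta+(1-q)(\Delta+2t)}{3T}\ge\eta\,(1-q^2)(1-q/3).$$

From $1/q\ge1+\frac34(Y-1)$ we get $z\le4(1-q)/(4-q)$. This is at most $(1-q^2)(1-q/3)$, because

$$(1+q)(3-q)(4-q)=12+q(1-q)(5-q)\ge12.$$

Thus $0<X\le1-\eta z$, and therefore $X^2\le1-\frac53\eta z$. It remains to check that $\frac53\eta\ge\epsilon$.

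If $t\le2$, then $\Delta\le5t$, since $\Delta$ is convex in $t$, vanishes at $0$, and equals $2e^2-6<10$ at $t=2$. Hence $\eta\ge7\Delta/(15T)$, as required.

If $t>2$, then $e^t\ge7(t-1)$, so $T\ge14t-13\ge\frac{15}7\nu\ge15$. Since $\Delta=T-\nu$ and $\Delta+2t=T-3$, this gives $\eta\ge4/15$, as required. □

We now prove (3.3) by induction on $d$. Denote its left side by $\Lambda(M)$ and write $P=P(M)$. For the empty matrix both sides equal 1. For $d\ge1$ write

$$M=\begin{pmatrix}m&w^T\\w&M_0\end{pmatrix},\qquad M_1=M_0-\frac{ww^T}m,\qquad r=(r_1,r').$$

Then $\det M_1=\det M/m$. The matrix $M_1^{-1}$ is a principal submatrix of $M^{-1}$, so the eigenvalues of $M_1$ interlace those of $M$. In particular $M_1\succeq\frac34\mathrm{Id}$ and $P(M_1)\le P$. Interlacing also shows that the product of the eigenvalues below 1 is at least as large for $M_1$ as for $M$. Comparing determinants then gives $P(M_1)\le P/m$.

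We integrate over $r_1$ with $r'$ fixed, taking $\xi=-w^Tr'$.

*Case $m\le1$.* As in Achlioptas (2003), the odd moments of $r_1$ vanish and $\mathrm Er_1^{2n}=3^{n-1}\le(2n-1)!!$ for $n\ge1$. Comparing power series with the Gaussian case gives

$$\mathrm E\exp\big(\xi r_1+\tfrac{1-m}2r_1^2\big)\le m^{-1/2}e^{\xi^2/(2m)}.$$

Hence $\Lambda(M)\le m^{-1/2}\Lambda(M_1)\le G(P)/\sqrt{\det M}$, by induction and the monotonicity of $G$.

*Case $m>1$.* Lemma 4.1 gives

$$\Lambda(M)\le K(m-1)\,\Lambda(M_2),\qquad\text{where } M_2=M_0-\frac{1+\zeta}m\,ww^T=M_1-\frac\zeta m\,ww^T.$$

Taking a Schur complement in $M-\frac34\mathrm{Id}\succeq0$ shows that $M_0-ww^T/(m-\frac34)\succeq\frac34\mathrm{Id}$. Since $\epsilon<1$, we have $(1+\zeta)/m\le1/(m-\frac34)$. So $M_2\succeq\frac34\mathrm{Id}$, and the induction hypothesis applies to $M_2$. Moreover $M_2\preceq M_1$, so $1\le P(M_2)\le Y:=P/m$.

Next we bound $\det M_2$ from below. The spectrum of $M$ lies in $[\frac34,P]$. Bounding $y\mapsto1/y$ by its chord on this interval gives $(M^{-1})_{11}\le(P+\frac34-m)/(\frac34P)$. By the block inverse formula,

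$$\frac1m\,w^TM_1^{-1}w=m(M^{-1})_{11}-1\le\frac{(P-m)(m-\frac34)}{\frac34P}=\frac{4m-3}3\Big(1-\frac1Y\Big).$$

Consequently

$$\det M_2=\det M_1\Big(1-\frac\zeta m\,w^TM_1^{-1}w\Big)\ge\frac{\det M}m\big(1-\epsilon(1-1/Y)\big).$$

Combining these estimates with Lemma 4.2, we get

$$\Lambda(M)\le\frac{G(m)\,G(Y)}{\sqrt{\det M}\,\sqrt{1-\epsilon(1-1/Y)}}\le\frac{G(P)}{\sqrt{\det M}}.$$

This completes the induction. □

### 4.2. Proof of the Flipping Probability Bounds - Theorem 3.1

#### 4.2.1. Proof of part 1.

Fix a pair at angle $\theta$. It suffices to find $\lambda>0$ with $Z(\lambda)\le e^{-I_\mu(\theta)}$. For use in part 2, we also keep $\lambda$ in a range that depends only on $\theta$.

*Sign entries.* Let $L=e\,\phi'(\rho)/\sin\theta$, and let $\lambda$ minimize $Z$ on $[0,L]$. Since $Z'(0)=-\rho$, we have $\lambda>0$. Define $Q(r)=U(r)e^{-\lambda W}/Z(\lambda)$. Minimality gives $\mathrm E_QW\ge0$, with equality unless $\lambda=L$. In either case

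$$-\log Z(\lambda)=D(Q\|U)+L\,\mathrm E_QW. \tag{4.3}$$

The matrix $\Sigma=\mathrm E_Q\,rr^T$ is positive definite and has trace $d$. Write $a^T\Sigma a=\sigma(1-s)$ and $b^T\Sigma b=\sigma(1+s)$, with $\sigma>0$ and $|s|<1$. By (2.1), $\mathrm E_QW=\sigma(\rho-s)$, so $s\le\rho$.

Apply Hadamard's inequality in an orthonormal basis extending $a,b$, and bound each of the other $d-2$ diagonal entries using $y\le e^{y-1}$. This gives

$$\det\Sigma\le(1-s^2)\,(\sigma e^{1-\sigma})^2.$$

If $e\sigma\le\sin\theta$, then $\det\Sigma\le1-\rho^2$, and (3.2) gives $D(Q\|U)\ge\phi(\rho)$.

Otherwise $L\sigma\ge\phi'(\rho)$. Using $\det\Sigma\le1-s^2$, inequality (3.2), and the convexity of the even function $\phi$, we get

$$D(Q\|U)\ge\phi(s)\ge\phi(\rho)-\phi'(\rho)(\rho-s)\ge\phi(\rho)-L\,\mathrm E_QW.$$

In both cases (4.3) gives $Z(\lambda)\le e^{-\phi(\rho)}$. Jensen's inequality gives $Z(\lambda)\ge e^{-\lambda\rho}$, so also $\lambda\in[\phi(\rho)/\rho,\,L]$.

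*Sparse entries.* The function maximized in (3.1) is concave, and twice its derivative is

$$\frac{3\kappa}{1+2e^{3\kappa\beta/2}}-\frac1{1-\beta}.$$

At $\beta=0$ this equals $\kappa-1>0$. At $\beta=\frac14$ it equals $8y/(1+2e^y)-\frac43$ with $y=3\kappa/8$, which is negative because $1+2e^y-6y\ge7-6\log3>0$. So the maximizer $\beta$ lies in $(0,\frac14)$.

Take $\lambda=\beta/(1-\rho)$ and $M=\mathrm{Id}+\kappa\beta\,aa^T-\beta\,bb^T$. Then $\lambda W=\frac12r^T(M-\mathrm{Id})r$ and $M\succeq\frac34\mathrm{Id}$. Inequality (3.3) gives

$$Z(\lambda)\le\frac{K(\kappa\beta)}{\sqrt{1-\beta}}=e^{-I_{\mathrm{sp}}(\theta)}.\qquad\square$$

#### 4.2.2. Proof of part 2.

We use the classical change of measure of Bahadur & Ranga Rao (1960), taking care that the upper bound is uniform over pairs. Let $Q$ tilt each summand of $S_k$ by $e^{-\lambda W}/Z(\lambda)$. For any Borel set $B$,

$$\Pr\{S_k\in B\}=Z(\lambda)^k\,\mathrm E_Q\big[e^{\lambda S_k}\mathbf 1\{S_k\in B\}\big]. \tag{4.4}$$

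*Lower bound.* For sign entries, take the two-feature pair. By (2.2), $W=\rho-r_1r_2$, so $Z(\lambda)=e^{-\lambda\rho}\cosh\lambda$. Its minimum is $e^{-\phi(\rho)}$, attained at $\tanh\lambda=\rho$.

For sparse entries, take $a=(1,0,\dots,0)$ and $b=(0,1,\dots,1)/\sqrt{d-1}$. As $d\to\infty$, $W$ converges in distribution to $\frac{1+\rho}2r_1^2-\frac{1-\rho}2g^2$, where $g$ is an independent standard Gaussian. The set $(-\infty,0)$ is open, so $F_k^{\mathrm{sp}}(\theta)$ is at least $\Pr\{S_k<0\}$ computed with this limit law. For that law $Z(\beta/(1-\rho))=K(\kappa\beta)/\sqrt{1-\beta}$, whose minimum is $e^{-I_{\mathrm{sp}}(\theta)}$.

In both cases the minimizing $\lambda$ is interior to the domain of $Z$. So under $Q$ the summands have mean zero, positive variance and finite third moment. For a sufficiently large fixed $A$, the Berry–Esseen theorem gives $Q\{-A<S_k<0\}\ge k^{-1/2}$ for all large $k$. Then (4.4) proves the lower bound for those $k$. For the finitely many remaining $k$ the probability is positive, and we decrease $c_\theta$.

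*Upper bound.* Fix any pair, and take the $\lambda$ from part 1. It lies in an interval $[\lambda_0,\lambda_1]\subset(0,\infty)$ depending only on $\theta$. Both entry distributions are symmetric, with even moments at most the Gaussian ones. So $\mathrm EW^4\le\mathrm Eg^8=105$ by Cauchy–Schwarz. Put $\ell=\rho/12$.

Suppose first that $\operatorname{Var}W\ge\ell^2$. This always holds for sparse entries, whose first four moments are Gaussian, so that $\operatorname{Var}W=1+\rho^2$. Let $B$ be any interval of length $\ell$, and let $W'$ be an independent copy of $W$. By Cauchy–Schwarz,

$$2\ell^2\le\mathrm E(W-W')^2\le\ell^2+\sqrt{16\cdot105\cdot2\Pr\{W\notin B\}}.$$

Hence $\Pr\{W\notin B\}\ge2\pi_0$, where $\pi_0=\ell^4/6720$. With $A=(105/\pi_0)^{1/4}$ we have $\Pr\{W>A\}\le\pi_0$. Since $Z(\lambda)\le1$, it follows that

$$Q\{W\notin B\}\ge\pi_1:=\pi_0e^{-\lambda_1A}.$$

We now apply the Kolmogorov–Rogozin inequality (Rogozin, 1961). It states that if each of $k$ independent summands misses every interval of length $\ell$ with probability at least $\pi_1$, then their sum lies in any such interval with probability at most $C/\sqrt{k\pi_1}$, where $C$ is an absolute constant. Cutting $(-\infty,0]$ into intervals of length $\ell$ in (4.4) gives

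$$\Pr\{S_k\le0\}\le\frac{C\,e^{-kI_\mu(\theta)}}{\sqrt{k\pi_1}\,(1-e^{-\lambda_0\ell})}.$$

It remains to treat sign entries with $\operatorname{Var}W<\ell^2$. Here $W-\rho$ is a polynomial of degree two in independent signs. Hypercontractivity (Bonami, 1970) gives $\|W-\rho\|_n\le n\|W-\rho\|_2\le n\ell$ for every integer $n\ge1$. With $\lambda'=1/(2e\ell)$,

$$Z(\lambda')\le e^{-\lambda'\rho}\sum_{n\ge0}\frac{(n/2e)^n}{n!}\le2e^{-6/e}<\frac14.$$

Since $I_\pm\le\log2$, we conclude that $\Pr\{S_k\le0\}\le4^{-k}\le k^{-1/2}e^{-kI_\pm(\theta)}$. □

#### 4.2.3. Proof of part 3.

Comparing power series gives $I_{\mathrm G}=\sum_{n\ge1}\rho^{2n}/(2n)>\phi(\rho)$.

For the other inequality put $\alpha=\kappa\beta$, so that $\alpha(1-\rho)=\beta(1+\rho)$. The function maximized in (3.1) equals

$$\Big[\tfrac12\log(1-\beta)+\tfrac\beta2(1+\rho)\Big]+\Big[-\log K(\alpha)-\tfrac\alpha2(1-\rho)\Big].$$

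Maximizing the two brackets separately gives

$$I_{\mathrm{sp}}\le\chi(\rho):=\tfrac12\big(\rho-\log(1+\rho)\big)+\mathrm{kl}\big(\tfrac{1-\rho}3\,\big\|\,\tfrac13\big).$$

Both $\chi$ and $\phi$ vanish at $0$, together with their first derivatives. For $0<\rho<1$,

$$\phi''(\rho)-\chi''(\rho)=\frac1{(1+\rho)(2-\rho-\rho^2)}-\frac1{2(1+\rho)^2}>0.$$

Hence $\chi(\rho)<\phi(\rho)$. □

### 4.3. Proof of the Optimality of Gaussian Entries - Theorem 3.2

We use a second-moment identity for Gaussian mixtures that is familiar from signal detection (Ingster & Suslina, 2003). Completing the square gives

$$\int\frac{\gamma_{1-\rho}(z-u)\,\gamma_{1-\rho}(z-v)}{\gamma_1(z)}\,dz=\frac1{\sin\theta}\exp\Big(\frac{uv-\frac\rho2(u^2+v^2)}{\sin^2\theta}\Big).$$

Put $u=sr_1$ and $v=sr_2$, and take expectations. By (2.2) and Tonelli's theorem,

$$Z\Big(\frac{s^2}{\sin^2\theta}\Big)=\sin\theta\int\frac{p_s^2}{\gamma_1}, \tag{4.5}$$

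where both sides may be infinite. By Cauchy–Schwarz the integral is at least 1, with equality only if $p_s=\gamma_1$. Taking characteristic functions, equality would force $sr_1\sim\mathcal N(0,\rho)$, which we have excluded. So $Z(\lambda)>\sin\theta$ for every $\lambda\ge0$.

The support of $\mu$ contains some $y\ne0$, and $W<0$ whenever $r_1$ and $r_2$ are both close to $y$. Hence $\Pr\{W<0\}>0$, and $Z(\lambda)\to\infty$ as $\lambda\to\infty$. By Fatou's lemma $Z$ is lower semicontinuous, so it attains its minimum on $[0,\infty)$. That minimum exceeds $\sin\theta$.

The Cramér–Chernoff theorem (Chernoff, 1952), which needs no moment assumption, states that $\Pr\{S_k\le0\}^{1/k}\to\inf_{\lambda\ge0}Z(\lambda)$. The same limit holds for $\Pr\{S_k<0\}$, because

$$\Pr\{S_{k-1}\le0\}\Pr\{W<0\}\le\Pr\{S_k<0\}\le\Pr\{S_k\le0\}.$$

Together with (4.5), this proves the theorem. □

## 5. Geometric Interpretation of the Exponents

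Durrant & Kabán (2013) interpret $f_k(\theta)$ as the fraction of a sphere lying within angle $\theta$ of a given point. Theorem 3.1 says that for sign matrices the sphere is replaced by the cube.

Indeed, by (2.2) the two-feature pair flips exactly when the first two columns of $R$ are within angle $\theta$ of each other. The probability of this is the fraction of the vertices of $\{-1,1\}^k$ within angle $\theta$ of a given vertex. No pair in any dimension exceeds this fraction by more than a factor depending on $\theta$.

The cap on the cube is a Hamming ball of relative radius $p=\sin^2(\theta/2)$. In terms of $p$, the two exponents are the same divergence with its arguments exchanged:

$$I_{\mathrm G}(\theta)=\mathrm{kl}\big(\tfrac12\,\big\|\,p\big),\qquad I_\pm(\theta)=\mathrm{kl}\big(p\,\big\|\,\tfrac12\big).$$

The second is the capacity, in nats, of the binary symmetric channel with crossover probability $p$. The extremal role of two equal coordinates recalls the sharp Khintchine inequality of Szarek (1976).

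The sparse matrix fails in a different way. By (2.1), a label flips when $\|Rb\|^2\ge\kappa\|Ra\|^2$. In the worst case $a$ is a single feature, whose column happens to contain too many zeros, while $b$ is spread over many features and is stretched as a Gaussian direction would be.

## 6. Three Corollaries

### 6.1. Upper Bound on Generalization Error

Let $(x_i,y_i)_{i=1}^N$ be an i.i.d. sample, with $x_i\ne0$, $y_i\in\{-1,1\}$ and $N\ge k+1$. Let $\hat h$ be any unit vector computed from the sample, and let $\theta_i$ be the angle between $\hat h$ and $y_ix_i$. The training error of $\hat h$ is $\hat E=\frac1N\#\{i:\theta_i\ge\pi/2\}$.

We set $I_\pm(0)=\log2$ and $I_{\mathrm{sp}}(0)=\log\frac32$. Part 1 of Theorem 3.1 then also holds at $\theta=0$, as one sees by conditioning on all but one entry of each row.

**Corollary 6.1 (Generalization Error).** *Let $R$ be a sign or sparse matrix, independent of the sample. Let $\hat h_R$ minimize the training error among affine classifiers of the projected data. For $\delta\in(0,\frac12)$, with probability at least $1-2\delta$,*

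$$\Pr_{x,y}\{\hat h_R(Rx)\ne y\}\le\hat E+\frac1{\delta N}\sum_{i:\,\theta_i<\pi/2}e^{-kI_\mu(\theta_i)}+\sqrt{\frac8N\Big((k+1)\log\frac{2eN}{k+1}+\log\frac4\delta\Big)}.$$

*Proof.* We follow the argument of Durrant & Kabán (2013). For fixed $R$, the VC bound (Anthony & Bartlett, 1999, Theorem 4.3, with Sauer's lemma) shows that, with probability at least $1-\delta$, the error of $\hat h_R$ exceeds its training error by at most the last term.

That training error is at most the training error of $R\hat h$. This in turn is at most $\hat E$ plus $1/N$ times the number of correctly classified points that flip. Apply Theorem 3.1 and Markov's inequality to this number, and take a union bound. □

### 6.2. The Number of Projections Needed to Preserve N Labels

**Corollary 6.2 (Projection Dimension).** *For sign or sparse entries, let $k_\mu(N,\theta)$ be the least $k$ such that, for any $N$ pairs at angle $\theta$, with probability at least $\frac12$ none of them flips. As $N\to\infty$,*

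$$k_\mu(N,\theta)=\frac{\log N-\frac12\log\log N}{I_\mu(\theta)}+O_\theta(1).$$

*Proof.* By the union bound, $NF_k^\mu\le\frac12$ is sufficient. Pairs supported on disjoint sets of coordinates flip independently. So it is necessary that $(1-F_k^\mu)^N\ge\frac12$, and hence that $NF_k^\mu\le\log2$. Now apply part 2 of Theorem 3.1. □

### 6.3. Transferring Other Gaussian Exponents to Sign Matrices

Many other failures of a projection are convex conditions on $R^TR$. Examples are the reversal of two class scores, the reversal of two distances, and the simultaneous flipping of a given set of labels. For a convex set $\mathcal C$ of symmetric matrices, the Gaussian large deviation rate is

$$J(\mathcal C)=\inf_{\Sigma\in\mathcal C,\ \Sigma\succ0}\tfrac12\big(\operatorname{tr}\Sigma-d-\log\det\Sigma\big).$$

**Corollary 6.3 (Transfer Principle).** *Let $\Psi$ be as in (4.1), with $\Psi(\infty)=\log2$. For a sign matrix $R$ of any size and any convex set $\mathcal C$,*

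$$\Pr\{R^TR/k\in\mathcal C\}\le e^{-k\Psi(J(\mathcal C))}.$$

*Proof.* We use the conditioning argument of Csiszár (1984). Assume that the event has positive probability, and condition on it. By symmetry the rows then share a marginal $Q$, and by convexity $\Sigma=\mathrm E_Q\,rr^T$ lies in $\mathcal C$. Subadditivity of entropy gives

$$-\log\Pr\{R^TR/k\in\mathcal C\}\ge kD(Q\|U).$$

Since $\operatorname{tr}\Sigma=d$, inequality (3.2) gives $D(Q\|U)\ge\Psi(-\frac12\log\det\Sigma)\ge\Psi(J(\mathcal C))$. □

Since $\Psi(I_{\mathrm G}(\theta))=I_\pm(\theta)$, the two-feature pair shows that $\Psi$ cannot be increased at any positive argument.

## 7. Summary and Discussion

We found the worst-case flipping probability of both database-friendly projections, up to a factor independent of $k$ and $d$. We also showed that every non-Gaussian choice of i.i.d. entries flips some label exponentially more often than a Gaussian one. The exponents are close for small margins and far apart for large ones.

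Two limitations should be noted. First, our lower bounds use pairs with much of their weight on one or two features. For fixed $k$, pairs whose coordinates are all small behave as in the Gaussian case, by the central limit theorem. Second, the lower bounds concern the projected classifier $Rh$. A classifier retrained on the projected data may do better, so we do not claim that Corollary 6.1 is tight.

The exact exponent remains open for other densities of nonzero entries. The two densities treated here have different extremal pairs, and it would be interesting to know how one gives way to the other.
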